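# NEAR-OPTIMAL RATES FOR FINITE SUMS WITH BOUNDED GRADIENT NOISE AND SMOOTHNESS OF ANY ORDER $p\ge3$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With exact gradients, smoothness beyond the third order does not improve the dimension-free rate for finding an $\varepsilon$-stationary point. We show that in finite sums with bounded gradient noise every further order does, and we determine by how much. Fix $p\ge3$. Let the average of $n$ functions have Lipschitz first and $p$-th derivatives, and let every component gradient stay within a fixed distance of the average gradient. For fixed problem constants, small $\varepsilon$, and unrestricted dimension, the optimal number of component evaluations is, up to logarithmic factors,
$$\min\left\{n^{\frac34+\frac1{4p}}\varepsilon^{-5/3},\ \ n^{\frac12+\frac1{2p}}\varepsilon^{-2},\ \ \varepsilon^{-3-\frac1p}\right\}.$$
The middle regime exists only for $p\ge4$. If the components are as smooth as their average, the rate becomes $\min\{n^{3/4}\varepsilon^{-5/3},\,n^{1/2}\varepsilon^{-2},\,\varepsilon^{-3}\}$. Both rates come from one formula, which also gives the online complexity at every noise level. The lower bounds apply to randomized algorithms that select components adaptively and see exact function values. The algorithms use only gradients.

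## 1 INTRODUCTION

Higher derivatives of an objective help a first-order method in two ways. They limit negative curvature, which permits acceleration. They also make distant gradients informative about nearby ones, which reduces the effect of noise. The first benefit ends at order three, with the rate $\varepsilon^{-5/3}$ (Carmon et al., 2017; D. Zhou, 2026; Zhang et al., 2026b). The second continues at every order: under uniformly bounded noise, Anonymous (2027) proves the online rate $\varepsilon^{-3-1/p}$. We call that work the *source paper*.

The source paper also studies finite sums under first-order smoothness. There the optimal rate is obtained from the online rate by replacing $\sigma^2/\varepsilon^2$ with $\min\{n,\sigma^2/\varepsilon^2\}$. The same substitution in the higher-order rate would give a statistical cost of $n\varepsilon^{-1-1/p}$. We ask how far finite-sum structure and higher-order smoothness can improve the rates when both are present.

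Our main lower bound shows that the substitution fails by a polynomial factor. The correct complexity depends on two curvature scales. One is the negative curvature that the objective can have without offering fast descent. The other is the curvature that the noise can conceal. For $p\ge4$ either can be the larger, which produces three regimes. In the middle regime the accuracy dependence returns to $\varepsilon^{-2}$, however many derivatives are bounded.

The same formula answers two further questions, up to logarithms. Variance reduction remains optimal for $n\ge\varepsilon^{-4/3}$ even when every component is smooth to any fixed order. In the online model, the accelerated and statistical costs add. For $p\ge3$, and in the accuracy range (3) below, this settles the low-noise case that the source paper lists as open.

The main obstacle is that strong couplings in a highly smooth objective cannot be flattened near the origin. Each gradient therefore leaks information about directions that the algorithm has not reached, and one pass over the components removes all sampling noise. We mask the leak with Gaussian arrays that remain part of the objective. We then prove that information travels along the hidden chain at a bounded speed.

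The models and rates are in Sections 2 and 3. Section 4 outlines the arguments, and Section 5 compares them with earlier work. The appendices contain the proofs.

## 2 MODELS AND COMPLEXITY CRITERIA

Fix an integer $p\ge3$. The objective $F$ is defined on a Euclidean space and satisfies $F(0)-\inf F\le\Delta$. Its gradient is $L$-Lipschitz, and $\nabla^pF$ is $L_p$-Lipschitz in multilinear operator norm.

In the *finite-sum model*, $F=n^{-1}\sum_if_i$ with differentiable components. The errors $\zeta_i=\nabla f_i-\nabla F$ satisfy
$$\|\zeta_i(x)\|\le\sigma,\qquad \|\zeta_i(x)-\zeta_i(y)\|\le H\|x-y\|\qquad\text{for all }i,x,y. \tag{1}$$
Here $0<H\le\infty$, and $H=\infty$ imposes no smoothness on the components. One evaluation selects $i$ and $x$ and returns $\nabla f_i(x)$.

The *online model*, written $n=\infty$, supplies independent unbiased sample losses obeying (1). A sample may be kept and evaluated again. In both models, the lower bounds also reveal the sample value and $F(x)$ at each evaluated point.

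Let $N^\star$ be the least fixed budget with which, in every finite dimension, some randomized algorithm guarantees $\mathbb E\|\nabla F(\widehat x)\|\le\varepsilon$. Put
$$Q=\frac{\Delta L}{\varepsilon^2},\qquad m=\max\Big\{1,\frac{\sigma^2}{\varepsilon^2}\Big\},\qquad r=\min\{n,m\},\qquad \ell=(L_p\varepsilon^{p-1})^{1/p}. \tag{2}$$
We assume
$$Q\ge2^{40},\qquad \varepsilon^2/\Delta\le\ell\le L. \tag{3}$$
For fixed positive $\Delta,L,L_p$, this holds at all sufficiently small $\varepsilon$. Constants may depend on $p$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\vartheta=\log(Qm)$.

## 3 MATCHING COMPLEXITY BOUNDS

### 3.1 Two curvature scales

Define
$$\mu=L\Big(\frac\ell L\Big)^{\frac{2p}{3(p-1)}},\qquad \lambda=\min\Big\{L,\ \frac H{\sqrt r},\ \ell\Big(\frac mr\Big)^{\frac{p-1}{2p}}\Big\}. \tag{4}$$
Note that $\ell\le\mu\le L$, with $\mu=\ell$ when $p=3$.

**Theorem 1 (Higher-order smooth objectives).** *Fix $p\ge3$ and assume (3). For every $1\le n\le\infty$, $\sigma\ge0$ and $0<H\le\infty$, we have $N^\star=\widetilde\Theta(\mathcal N)$, where*
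$$\mathcal N=r+\frac{\Delta}{\varepsilon^2}\Big(\sqrt{L\mu}+r\min\big\{\lambda,\sqrt{\lambda\mu}\big\}\Big). \tag{5}$$
*The lower bound is $\Omega(\mathcal N/\vartheta^5)$ in general and $\Omega(\mathcal N)$ when $\lambda\ge\vartheta^2\mu$. It uses $C^\infty$ sample losses that are bounded below. When $\sigma>0$ and $H<\infty$, they also satisfy*
$$\|\nabla^d(f_i-F)\|=O\big(\sigma(H/\sigma)^{d-1}\big),\qquad 2\le d\le p+1. \tag{6}$$

The term $\Delta\sqrt{L\mu}/\varepsilon^2$ is the noiseless cost, of order $\varepsilon^{-5/3}$. The new lower bound is the last term of (5).

### 3.2 Finite sums

**Corollary 2 (Three regimes).** *Fix $p\ge3$, let $\Delta=L=L_p=\sigma=1$, and let $\varepsilon$ be sufficiently small. Table 1 gives the optimal complexity up to powers of $\log(1/\varepsilon)$.*

Table 1: Component evaluations under bounded noise. In the last three rows, each component has 1-Lipschitz derivatives of orders $1,\dots,p$.

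| Components | Range of $n$ | Complexity |
|---|---|---|
| Unrestricted smoothness | $n\le\varepsilon^{-4p/(3p-3)}$ | $n^{3/4+1/(4p)}\varepsilon^{-5/3}$ |
| Unrestricted smoothness | $\varepsilon^{-4p/(3p-3)}\le n\le\varepsilon^{-2}$ | $n^{1/2+1/(2p)}\varepsilon^{-2}$ |
| Unrestricted smoothness | $n\ge\varepsilon^{-2}$ | $\varepsilon^{-3-1/p}$ |
| Smooth | $n\le\varepsilon^{-4/3}$ | $n^{3/4}\varepsilon^{-5/3}$ |
| Smooth | $\varepsilon^{-4/3}\le n\le\varepsilon^{-2}$ | $n^{1/2}\varepsilon^{-2}$ |
| Smooth | $n\ge\varepsilon^{-2}$ | $\varepsilon^{-3}$ |

To derive the table, note that $\mu=\varepsilon^{2/3}$. The first three rows have $\lambda=r^{-(p-1)/(2p)}$. Smooth components satisfy (1) with $H=2$, which gives $\lambda\asymp r^{-1/2}$. In their lower bound, (6) and Lemma 9(a) bound all required component derivatives by a constant, and we divide the losses by that constant.

One might expect the cost to be $n$ times the noiseless complexity with $L$ replaced by $\lambda$. In the first row this would give $n^{2/3+1/(2p)}\varepsilon^{-5/3}$. That exponent is correct at $p=3$ and too small for every $p\ge4$. The hardest instances combine concealed couplings with a much steeper nonlinearity that is common to all components.

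### 3.3 Online sampling at every noise level

**Corollary 3 (Online complexity).** *For fixed $p\ge3$, $n=H=\infty$, and under (3),*
$$N^\star=\widetilde\Theta\Big(\Delta L^{\frac{2p-3}{3(p-1)}}L_p^{\frac1{3(p-1)}}\varepsilon^{-5/3}+\Delta L_p^{1/p}\sigma^2\varepsilon^{-3-1/p}\Big).$$

This is (5) with $r=m$ and $\lambda=\ell$. Theorem 7 of the source paper has $Q$ in place of the first term, and is tight only when its other terms dominate $Q$.

## 4 PROOF IDEAS

### 4.1 A speed limit for hidden directions

The hard objective couples consecutive hidden unit vectors through a quadratic form of curvature $\lambda$. Each component adds an independent Gaussian quadratic form of norm about $\sqrt r\lambda$.

One evaluation then reveals information about a hidden vector in proportion to $1/r$ times the algorithm's squared overlaps with that vector and its two neighbors. Consequently the overlaps decay exponentially beyond a front, and the front needs order $r$ evaluations to advance one position.

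The Gaussian forms do not average to zero. We keep their average in the objective and cancel its effect on the chain by a deterministic correction.

### 4.2 Concealed couplings and a common nonlinearity

A coupling of curvature $\lambda$ can be switched on over a distance $h$ if $\lambda\lesssim L_ph^{p-1}$. Concealing it over that distance requires $\sqrt r\lambda h\lesssim\sigma$ and $\sqrt r\lambda\lesssim H$. These constraints give $\lambda$ in (4).

At every $K$-th position of the chain we place a quartic potential. It is never switched off and carries no sampling noise, so it can use the whole smoothness budget $L$. This gives $\mu$.

When $\lambda\ge\vartheta^2\mu$, we take $K\asymp\sqrt{\lambda/\mu}$ and $\Delta\mu/\varepsilon^2$ quartic terms. The resulting cost is $r\Delta\sqrt{\lambda\mu}/\varepsilon^2$. Otherwise we weaken the quartic until $K$ is logarithmic.

### 4.3 Matching algorithms

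Polynomial interpolation or paired evaluation estimates a gradient difference over distance $v$ with bias $O(\lambda v)$ and noise $O(\sqrt r\lambda v)$. These estimates suffice for a proximal subproblem with regularization of order $\max\{\lambda,\mu\}$.

Our subproblem solver runs undamped momentum at decreasing radii. It either succeeds or finds a move that decreases $F$ by $\Omega(\varepsilon^2/\mu)$ in expectation. If $\lambda>\mu$, we accelerate the proximal steps and compute full gradients at each one. If $\lambda\le\mu$, one accurate gradient serves $\mu/\lambda$ subproblems.

## 5 RELATION TO PREVIOUS LOWER BOUNDS

The closest work is the source paper. We adopt its models, its tail cutoff for localizing noise, and its mean-estimation lower bound. Its Theorems 2 and 7 treat finite sums and higher-order smoothness separately.

The noiseless exponent $5/3$ is known. Carmon et al. (2021) introduced the quartic chain. D. Zhou (2026) obtained the sharp deterministic bound by inserting quadratic paths between its nonlinear terms, and our scalar chain follows this design. Zhang et al. (2026a;b) proved the sharp randomized bounds. The first of those papers uses a fixed disclosure schedule and gates of favorable sign, as we do. Our truncated likelihood ratio follows the analysis of spiked Gaussian matrices by Simchowitz et al. (2018).

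For finite sums under first-order smoothness, $\sqrt n\,\varepsilon^{-2}$ is attained by Fang et al. (2018) and is optimal for individually smooth components (Peng et al., 2026). With a Lipschitz Hessian, Agarwal et al. (2017) obtain an upper bound containing $n^{3/4}\varepsilon^{-7/4}$, and Q. Zhou (2026) gives near-optimal bounds for approximate local minima. Wu et al. (2026) treat finite sums whose oracle returns higher derivatives.

In the online model, Arjevani et al. (2020) prove an $\varepsilon^{-3}$ bound for noisy higher-order oracles. Patitucci et al. (2025) attain the sum of the accelerated and statistical costs for $p=2$. To our knowledge, the finite-$n$ rates in Table 1 had not been determined for these classes.

Our algorithm draws on extrapolation (Cutkosky & Mehta, 2020; He, 2025; the source paper), recursive gradient estimation (Fang et al., 2018), and accelerated proximal steps (Lin et al., 2015). Turning a failed convexity inequality into descent is due to Carmon et al. (2017).

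## 6 DISCUSSION

Within (3), Theorem 1 leaves only logarithmic room for improvement at any fixed $p\ge3$. We do not know whether some logarithms are necessary. The hard dimension is finite, but it is chosen after the budget and is very large. The complexity in a prescribed dimension is not addressed here.

## STATEMENT ON THE USE OF AI

An AI system produced this manuscript, including its proofs. They have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No experiments are used. External results are stated where they enter the proofs.

## A INFORMATION BOUNDS FOR GAUSSIAN ARRAYS

Write $\Pi_V$ for orthogonal projection onto $V$. Auxiliary notation is local to each appendix.

**Lemma 4 (Adaptive Gaussian measurements).** *Fix $\beta,\gamma>0$ and an integer $t\ge1$. Let $\theta$ be uniform on $\mathbb S^{D-1}$. Let $X=\bar X(\theta)+Z$, where $Z$ is an independent standard Gaussian vector and $\|\bar X(\theta)\|^2\le\beta D$.*

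*In each round $t'<t$, an observer uses its earlier observations to choose subspaces $\mathcal L_{t'}$ and $\mathcal S_{t'}$, with $\dim\mathcal S_{t'}\le\beta$. It sees the projections of $X$ onto them. All chosen subspaces are mutually orthogonal. Finally it chooses $V\subset\mathbb R^D$ with $\dim V\le t$.*

*If deterministic numbers $u_{t'}$ have sum at most $\gamma D/8$, then*
$$\mathbb P\big(\|\Pi_V\theta\|^2>\gamma,\ \ \|\Pi_{\mathcal L_{t'}}\bar X(\theta)\|^2\le u_{t'}\text{ for all }t'<t\big)$$
*is bounded by a function of $(\beta,\gamma,t,D)$ that tends to zero as $D\to\infty$.*

*Proof.* Define a reference law $\mathbb P_0$ under which the observations are $N(0,I)$ on $\mathcal L_{t'}$ and $N(0,DI)$ on $\mathcal S_{t'}$, regardless of $\theta$. Under the true law, given $\theta$ and the past, they are independent Gaussians with identity covariance. Their means are the projections of $\bar X(\theta)$.

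Consider the conditional second moment, under $\mathbb P_0$, of one round's likelihood ratio. The factor from $\mathcal L_{t'}$ is $\exp\|\Pi_{\mathcal L_{t'}}\bar X\|^2$. For $D\ge4$, the other factor is at most
$$D^{\beta/2}\,\mathbb E\exp\frac{\|\Pi_{\mathcal S_{t'}}X\|^2}{2D}\le D^{\beta/2}e^\beta(1-2/D)^{-\beta/2}\le(16D)^{\beta/2}.$$
The condition $\|\Pi_{\mathcal L_{t'}}\bar X\|^2\le u_{t'}$ is determined by $\theta$ and the past. Hence the full likelihood ratio, restricted to these conditions, has second moment at most $(16D)^{\beta t/2}e^{\gamma D/8}$.

Under $\mathbb P_0$, the subspace $V$ is independent of $\theta$. Write a standard Gaussian vector as $g=\|g\|\theta$ and apply Jensen's inequality to $\|g\|^2$. This gives
$$\mathbb E_0e^{D\|\Pi_V\theta\|^2/4}\le\mathbb Ee^{\|\Pi_Vg\|^2/4}\le2^{t/2}.$$
By Markov's inequality and Cauchy–Schwarz, the square of the required probability is at most $2^{t/2}(16D)^{\beta t/2}e^{-\gamma D/8}$. □

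For $V\subset\mathbb R^D$, let $\mathcal E_d(V)$ be the span of the products $v_1\otimes\dots\otimes v_d$ having at least $d-1$ factors in $V$. The projection of an array $X$ onto $\mathcal E_d(V)$ determines the value and gradient of $\langle X,x^{\otimes d}\rangle$ at every $x\in V$. For unit vectors, splitting each factor along $V\oplus V^\perp$ gives
$$\|\Pi_{\mathcal E_d(V)}(v_1\otimes\dots\otimes v_d)\|^2\le\sum_{l=1}^d\prod_{l'\ne l}\|\Pi_Vv_{l'}\|^2. \tag{7}$$

## B HARD OBJECTIVES AND THEIR COMPONENT LOSSES

**Proposition 5 (Unscaled instances).** *There is a constant $C_1$ with the following property. Let $n$ be finite, $1\le b\le n$, $A\ge1$, $R\ge2C_1$ and $\Delta_0\ge4$. Let $K\ge C_1\log(bAR)$ be an integer. Then there is a distribution over sums of $n$ lower-bounded $C^\infty$ functions such that $F(0)-\inf F=O(\Delta_0)$ and*
$$\|\nabla^dF\|=O(K^2R^{2-d}+A^{4-d})\qquad(2\le d\le p+1), \tag{8}$$
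$$\|\nabla^d(f_i-F)\|=O(\sqrt b\,K^2R^{2-d})\qquad(1\le d\le p+1). \tag{9}$$
*For a constant $c>0$, every algorithm using at most $cbK\Delta_0$ evaluations, with exact values, has $\|\nabla F(\widehat x)\|>10^{-3}$ with probability at least $1/2$.*

Sections B.1–B.4 prove this proposition. Set
$$B=2\Big\lfloor\tfrac12\min\{\Delta_0,(R/C_1)^2\}\Big\rfloor,\qquad J=\lfloor\Delta_0/B\rfloor,\qquad M=KB,\qquad R_*=2AR.$$
Then $B\ge4$, $JB\asymp\Delta_0$ and $R\ge C_1\sqrt B$. If $J>1$, we also have $R=O(\sqrt B)$.

The instance has $J$ independent blocks of dimension $D$. Limits and $o(1)$ refer to $D\to\infty$ with all other parameters fixed.

### B.1 One block

**Scalar functions.** Fix a smooth nondecreasing $\Psi$ that equals zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. Fix a smooth odd nondecreasing $\phi$ that is concave on $[0,\infty)$, equals the identity on $[0,1]$, and is constant on $[2,\infty)$. Define
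$$\chi(x)=1-\Psi\Big(\frac{\|x\|}{4R}\Big),\qquad \rho(x)=R_*\phi\Big(\frac{\|x\|}{R_*}\Big)\frac x{\|x\|},\qquad \Upsilon(z)=\int_0^z8A^2\phi(t/A)^2(t-1)\,dt.$$
The cutoff $\chi$ equals one up to radius $R$ and zero from radius $2R$. The map $\rho$ is the identity up to radius $R_*$, and its values have norm at most $2R_*$.

On $[-1,1]$ we have $\Upsilon(z)=2z^4-\frac83z^3$. The definition also gives
$$\Upsilon\ge-1,\qquad z\Upsilon'(z)\ge-1,\qquad (z-1)\Upsilon'(z)\ge z^2-4,\qquad |\Upsilon^{(d)}|=O(A^{4-d})\ \ (d\ge2). \tag{10}$$

**The chain.** Let the columns $\theta_0,\dots,\theta_M$ of $\Theta$ be independent uniform unit vectors, and put $q=\Theta^\top x$. Call the indices divisible by $K$ *junctions*, and write $z_a=q_{aK}$ for $0\le a\le B$. Set $y_j=q_j$ at junctions and $y_j=\sqrt Kq_j$ elsewhere. The quadratic form
$$S(q)=\frac12y_0^2+\frac K2\sum_{j=1}^M(y_j-y_{j-1})^2$$
is positive definite and tridiagonal, with entries $O(K^2)$. Cauchy–Schwarz between consecutive junctions gives
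$$\|q\|^2\le3\sum_az_a^2+4S(q). \tag{11}$$

**Gaussian arrays.** Draw $D\times D$ matrices $Z_1,\dots,Z_n$ and arrays $Z^{(3)},Z^{(4)}$ of orders three and four. All entries are independent standard Gaussians. Put
$$W_i=\frac16\sqrt{\frac bD}\,Z_i,\qquad \bar W=\frac1n\sum_iW_i,\qquad \Sigma=I+\frac{\bar W+\bar W^\top}2.$$
We use standard random-matrix facts (see Anderson et al., 2010). With probability tending to one, a standard Gaussian matrix has norm at most $3\sqrt D$. By Wigner's theorem, the spectral distribution of $\Sigma$ converges in probability to a deterministic law. A net argument also bounds the operator norm of a Gaussian array of fixed order by $O(\sqrt D)$.

With probability tending to one, therefore, $\|W_i\|\le\sqrt b/2$ and $\frac12I\preceq\Sigma\preceq\frac32I$. Moreover $D^{-1}\operatorname{tr}\Sigma^{-1}\to1/c_*$ for a deterministic $c_*\in[1/2,3/2]$. The columns of $\Theta$ are independent of $\Sigma$, so Chebyshev's inequality gives
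$$\Theta^\top\Theta=I+o(1),\qquad \Gamma:=\Theta^\top\Sigma^{-1}\Theta=I/c_*+o(1).$$
Let $\mathcal G$ be an event of probability $1-o(1)$ on which these estimates hold in every block. All analytic bounds below are on $\mathcal G$.

Define
$$P_i(x)=S(q)+K^2\big(x^\top(I+W_i)x-c_*\|q\|^2\big),\qquad \bar P=\frac1n\sum_iP_i,$$
$$U(x)=\sum_{a=0}^B\Upsilon(z_a)+\frac1{R_*^4\sqrt D}\sum_{d=3,4}\langle Z^{(d)},x^{\otimes d}\rangle.$$
Let $E=\Sigma^{-1}\Theta\Gamma^{-1}$. Then $\Theta^\top E=I$ and $\|E\|\le4$. The vectors $Eq$ and $x-Eq$ are $\Sigma$-orthogonal, so
$$\bar P(x)=S(q)+K^2(x-Eq)^\top\Sigma(x-Eq)+K^2q^\top(\Gamma^{-1}-c_*I)q. \tag{12}$$
The last matrix is $o(1)$. For large $D$, (11) and (12) give a deterministic $\Lambda\asymp K^2$ such that
$$\tfrac12S(q)\le\bar P(x)\le\Lambda\|x\|^2,\qquad \|x\|^2=O\Big(\bar P(x)+\sum_az_a^2\Big). \tag{13}$$

**Gates.** Finally, put
$$\tau(x)=\frac2B\sum_{a>B/2}z_a,\qquad g(x)=\Psi(\tau(x))\chi(x),\qquad \bar g(x)=\Psi(2\tau(x))\chi(x/2).$$
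The function $\bar g$ equals one on the closed support of $g$.

### B.2 The finite sum

For $x=(x_1,\dots,x_J)$, a subscript $k$ denotes the objects of block $k$. Write $g_k=g_k(x_k)$, $\bar g_k=\bar g_k(x_k)$ and $g_0=1$. Define
$$F(x)=\sum_{k=1}^J\Big[\Lambda\|x_k\|^2-\langle\theta_{k,0},x_k\rangle+U_k(\rho(x_k))-g_{k-1}\chi(x_k)\big(\Lambda\|x_k\|^2-\bar P_k(x_k)\big)\Big], \tag{14}$$
$$f_i(x)=F(x)+\sum_{k=1}^Jg_{k-1}\chi(x_k)\,T_k\,(P_{k,i}-\bar P_k)(x_k),\qquad T_k=1-\Psi\Big(\sum_{k\le l<J}\bar g_l^2\Big). \tag{15}$$
The components are smooth, and their average is exactly $F$.

**Lemma 6 (Analytic bounds).** *On $\mathcal G$, the components are bounded below, the initial gap is $O(\Delta_0)$, and (8) and (9) hold.*

*Proof.* We have $F(0)=0$. By (10) and (13), each summand of (14) is at least $q_0^2/4-q_0-O(B)$. This proves the gap bound.

For $d\ge2$, Hölder's inequality shows that a direct sum of $d$-linear forms has norm at most the largest norm of a summand. Hence the $\Upsilon$-part of $U$ has $d$-th derivative $O(A^{4-d})$, and its gradient is $O(A^2\|x\|)$. We also have $\|\nabla^d\rho\|=O(R_*^{1-d})$ and $R_*\ge A$. The chain rule therefore gives $\|\nabla^d(U\circ\rho)\|=O(A^{4-d})$ for $d\ge2$. The Gaussian part contributes only $O(R_*^{-d})$.

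Nonconstant gates enter (14) and (15) only if $J>1$, in which case $\|\nabla\tau\|=O(1/R)$. Each gate and cutoff thus has $d$-th derivative $O(R^{-d})$. Each gated term in (14) has $d$-th derivative $O(K^2R^{2-d})$. The terms with even $k$ form a direct sum, and so do those with odd $k$. This proves (8).

Where a derivative of $T_k$ is nonzero, the sum inside it is at most $1/2$. That sum then has gradient $O(1/R)$, and its higher derivatives are direct sums. Hence $\|\nabla^dT_k\|=O(R^{-d})$.

At a given point $x$, take the largest $k\le J$ with $x\in\operatorname{supp}g_{k-1}$. Later terms of (15) vanish near $x$. If $k>1$, earlier terms also vanish near $x$, because $\bar g_{k-1}=1$. Only one term remains, which proves (9). It also shows that $f_i-F$ is bounded. □

### B.3 A global stationarity certificate

**Lemma 7 (Stationarity opens every gate).** *On $\mathcal G$, if $C_1$ and $D$ are large enough, then $\|\nabla F(x)\|\le10^{-3}$ implies $g_1=\dots=g_J=1$.*

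*Proof.* Assume $g_{k-1}=1$. Write $u=x_k$ and drop block subscripts. As a function of $u$, the objective is a constant plus
$$\Phi(u)=\Lambda\|u\|^2-\chi(u)\big(\Lambda\|u\|^2-\bar P(u)\big)-z_0+U(\rho(u))-\gamma g(u),$$
where $\gamma\ge0$ by (13). We show that $\|\nabla\Phi(u)\|\le10^{-3}$ forces $g(u)=1$. The implied constants in this proof do not depend on $C_1$.

*Case $\|u\|\ge2R$.* The gated terms and their gradients vanish. Concavity of $\phi$ gives $\nabla\rho(u)u=\beta\rho(u)$ for some $\beta\in[0,1]$. By (10),
$$\langle\nabla\Phi(u),u\rangle\ge2\Lambda\|u\|^2-\|u\|-O(B)\ge\|u\|.$$
This excludes the case.

*Case $R\le\|u\|\le2R$.* Let $q^*$ correspond to $y\equiv1$, and put $u^*=Eq^*$. Then $\|u^*\|\le7\sqrt B\le R/2$, $\tau(u^*)=1$ and $\bar P(u^*)\le1$.

In particular, $\langle u,u-u^*\rangle\ge\|u\|^2/2$. The derivative of $\chi$ along $u-u^*$ is therefore nonpositive. So is that of $g$, since $\Psi'(\tau)\ne0$ requires $\tau<1$. Both contribute nonnegatively to the derivative of $\Phi$.

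By convexity and (13), the derivatives of $\bar P$ and $\Lambda\|\cdot\|^2$ along $u-u^*$ are both at least $\bar P(u)-1$. Using (10) and (13),
$$\langle\nabla\Phi(u),u-u^*\rangle\ge\bar P(u)+\tfrac12\sum_az_a^2-O(B)\ge c\|u\|^2-O(B)\ge2\|u\|.$$
This excludes the second case.

*Case $\|u\|<R$.* Let $v$ be the vector whose $y$-profile equals one at junction $a$, equals zero at the other junctions, and is linear between them. Then $\|v\|^2\le3$ and $\|Ev\|\le7$.

Moving along $Ev$ leaves $u-Eq$ fixed and does not decrease $g$. The Gaussian part of $U$ has gradient $O(1/R)$ here. Differentiating $\Phi$ along $Ev$ with the help of (12) gives
$$2z_a-z_{a-1}-z_{a+1}+\Upsilon'(z_a)\ge-\tfrac1{100}\qquad(0\le a\le B), \tag{16}$$
where $z_{-1}=1$ and $z_{B+1}=z_B$.

For $z\le-1/20$ we have $\Upsilon'(z)\le-1/50$. Applying (16) at a minimizing index shows that every $z_a\ge-1/20$.

Suppose now that $z_{a-1}\ge1/2>z_a$. Then (16) gives $2z_a+\Upsilon'(z_a)>1/4$. However, $2z+\Upsilon'(z)\le0$ for $z\le0$, and $2z+\Upsilon'(z)\le2z-4z^2\le1/4$ on $[0,1/2]$. Hence every $z_a\ge1/2$, and $g(u)=1$. □

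### B.4 Propagation of information

Let $c_0$ be a small constant, chosen below independently of $C_1$. Put $N_0=\lfloor c_0bK\rfloor$, which is positive for large $C_1$. Consider an algorithm making $N=JBN_0/2-1$ evaluations, and count its output as point $N+1$.

Write each $t\le N+1$ uniquely as
$$t=\big((k-1)B/2+a\big)N_0+h,\qquad 1\le k\le J,\quad 0\le a<B/2,\quad 1\le h\le N_0.$$
Call $k(t)=k$ the *current block*, and define the front
$$\pi_t=(k-1)M+aK+\frac{hK}{2N_0}.$$
Its increments are at least $1/(2c_0b)$, so
$$\sum_{t'<t}e^{\pi_{t'}}\le2c_0b\,e^{\pi_t}. \tag{17}$$

For $1\le l\le M$, give $\theta_{k,l}$ the global index $j=(k-1)M+l$. Let $\omega_j(t)$ be the norm of its projection onto the span of the block-$k$ parts of the first $t$ points. Call step $t$ *regular* if
$$\omega_j(t)^2\le e^{\pi_t-j}\qquad\text{for all }1\le j\le JM.$$

A junction with index $j>\pi_t$ satisfies $j-\pi_t\ge K/2$. At a regular step it thus has $\omega_j(t)\le e^{-K/4}$. For large $C_1$, the assumption on $K$ gives
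$$32R_*e^{-K/4}<1,\qquad bR_*^8e^{-K/2}\le1. \tag{18}$$
Two facts therefore hold in a neighborhood of the point of a regular step $t$:

1. The gates $g_l$ and $\bar g_l$ vanish for every $l\ge k(t)$.
2. At each junction $j>\pi_t$, the argument of $\Upsilon$ lies in $(-1,1)$, where $\Upsilon$ is a polynomial.

**Lemma 8 (Speed limit).** *With probability $1-o(1)$, uniformly over algorithms, every step is regular.*

*Proof.* We work under the original law, without conditioning on $\mathcal G$. The condition at index $j$ is automatic if $j\le\pi_t$. Fix $t$ and $j>\pi_t$, and put $\gamma=e^{\pi_t-j}$. The number of pairs $(j,t)$ does not depend on $D$. It therefore suffices to show that
$$\mathbb P\big(\text{all steps before }t\text{ are regular and }\omega_j(t)^2>\gamma\big)\to0. \tag{19}$$

Let $k\ge k(t)$ be the block containing $\theta_j$. Condition on the algorithm's seed, on all other directions, and on the Gaussian arrays of the other blocks.

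*The unknown arrays.* In the matrix of $S(\Theta^\top x)-c_*K^2\|\Theta^\top x\|^2$ for block $k$, let $Y$ collect the terms containing $\theta_j$. There are at most five. Each is an $O(K^2)$ multiple of an outer product of $\theta_j$ with itself or a neighbor. Define
$$X_i=Z_{k,i}+\frac6{K^2}\sqrt{\frac Db}\,Y,\qquad X^{(d)}=Z_k^{(d)}+c_dR_*^4\sqrt D\,\theta_j^{\otimes d}.$$
Here $(c_3,c_4)=(-8/3,2)$ if $j$ is a junction, and $c_3=c_4=0$ otherwise. Together these arrays have the form required in Lemma 4, with $\beta$ independent of $D$.

*Simulating a response.* Consider a regular step $t'<t$ that queries component $i$. Let $V$ be the span of the block-$k$ parts of the points so far, including this one.

The map $\rho$ only rescales its argument. By fact 2, the value and gradient of $U_k\circ\rho$ are determined by the projections of $X^{(d)}$ onto $\mathcal E_d(V)$, for $d=3,4$.

If $k>k(t')$, fact 1 removes every other dependence on the unknown data. If $k=k(t')$, it gives $g_k=\bar g_k=0$ and $T_k=1$. The only remaining unknown term of $f_i$ is then $g_{k-1}\chi P_{k,i}$. Its value and gradient are determined by the projection of $X_i$ onto $\mathcal E_2(V)$. The value $F(x)$ also needs the projections of the other $X_{i'}$ onto $V\otimes V$.

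Define an observer that requests these projections and uses these response formulas at every step, whether or not the step is regular. It reproduces the true points up to and including the first irregular one.

Let $\mathcal L_{t'}$ be the newly revealed part of the requested spaces $\mathcal E_d(V)$. These spaces contain everything previously revealed about the corresponding arrays, so $\mathcal L_{t'}$ lies inside their direct sum. Let $\mathcal S_{t'}$ be the newly revealed part for the other $X_{i'}$. Its dimension is at most $nt^2$.

*Size of the signal.* At a regular step with $k=k(t')$, (7) bounds the squared projection of the mean of $X_i$ by
$$O(D/b)\,(\omega_{j-1}^2+\omega_j^2+\omega_{j+1}^2)=O(D/b)\,e^{\pi_{t'}-j}.$$
A missing right neighbor is omitted. If the left neighbor is $\theta_{k,0}$, we bound its overlap by one. This gives the same estimate, because then $\pi_{t'}>j-1$.

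If $j$ is a junction, (7) and (18) bound the contribution of $X^{(3)}$ and $X^{(4)}$ by
$$O(DR_*^8)\,\omega_j^4=O(D/b)\,e^{\pi_{t'}-j}.$$
We may thus take $u_{t'}=C(D/b)e^{\pi_{t'}-j}$ with an absolute constant $C$. By (17), the sum of these numbers is at most $2Cc_0\gamma D$. Choose $c_0\le1/(16C)$. Lemma 4 now proves (19). □

With probability $1-o(1)$, the output is regular and $\mathcal G$ holds. Fact 1 then gives $g_J(\widehat x)=0$, so Lemma 7 gives $\|\nabla F(\widehat x)\|>10^{-3}$. Condition the instance on $\mathcal G$ and take $D$ large. Since $N=\Omega(bK\Delta_0)$, this proves Proposition 5.

### B.5 Complete parameter choices

It suffices to meet the class constraints up to constant factors and to rule out accuracy $c\varepsilon$. Indeed, we can first divide $\Delta,L,L_p,\sigma,H$ by a large constant and multiply $\varepsilon$ by another. This changes $\mathcal N$ by a constant factor, and the choices below use (3) only up to constants.

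Given $\mu_0\le\mu$ with $\Delta\mu_0/\varepsilon^2\gtrsim1$, put $s=\varepsilon/\mu_0$. Replace each component by $\varepsilon sf_i(x/s)$, and choose
$$\Delta_0\asymp\Delta\mu_0/\varepsilon^2,\qquad A\asymp\sqrt{L/\mu_0}.$$
The gap is $O(\Delta)$, and derivatives of order $d$ are multiplied by $\mu_0s^{2-d}$. The term involving $A$ in (8) contributes $O(L)$ at order two. At order $p+1$ it contributes
$$O\big(L_p(\mu_0/\ell)^pA^{3-p}\big)=O\big(L_p(\mu_0/\mu)^{3(p-1)/2}\big)=O(L_p).$$

**The noiseless term.** Take $\mu_0=\mu$, a single component, $b=1$, and $K\asymp R\asymp A$. The constants can be chosen to satisfy Proposition 5. Both terms in (8) then have the same order. Repeating this component gives a noiseless instance for every $n$, with cost $\Omega(\Delta\sqrt{L\mu}/\varepsilon^2)$.

**The term $r$.** Lemma 21 of the source paper states that, for $Q\ge2^{40}$, quadratic losses with additive noise of radius $\sigma$ require $\Omega(\min\{n,\sigma^2/\varepsilon^2\})$ evaluations. It allows exact values and sample reuse. These losses satisfy all our higher-order constraints.

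**The interaction term.** If $r=1$, the noiseless bound suffices. Otherwise $m=\sigma^2/\varepsilon^2$, and we choose
$$\mu_0=\min\Big\{\mu,\frac\lambda{\vartheta^2}\Big\},\qquad b=\min\Big\{r,\frac{m\mu_0^2}{\lambda^2}\Big\},\qquad K\asymp\sqrt{\frac\lambda{\mu_0}},\qquad R\asymp\sqrt{\frac mb}\,\frac{\mu_0}\lambda.$$
Suppose first that $b\ge1$ and $\Delta\mu_0/\varepsilon^2\gtrsim1$. Then $\log(bAR)=O(\vartheta)$, $K\gtrsim\vartheta$ and $R\gtrsim1$. Suitable constants therefore meet the hypotheses of Proposition 5.

For finite $n$, apply the proposition with $n$ components. For the online model, sample uniformly from an instance with $\lceil b\rceil$ components. An algorithm that selects indices can simulate this sampling.

The scaled radius is $h=Rs\asymp\sigma/(\sqrt b\lambda)$. By (4), the other term in (8) contributes $O(\lambda)=O(L)$ at order two. At order $p+1$ it contributes
$$O(\lambda h^{1-p})=O\big(\lambda^p(\sqrt r/\sigma)^{p-1}\big)=O(L_p).$$
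The bound (9) becomes $O(\sigma(\sqrt b\lambda/\sigma)^{d-1})$. Since $\sqrt b\lambda\le H$, this gives (1) and (6). The resulting lower bound is
$$\Omega\big(b\Delta\sqrt{\lambda\mu_0}/\varepsilon^2\big). \tag{20}$$

If $\lambda\gtrsim\vartheta^2\mu$, then $\mu_0\asymp\mu$. Also $(\lambda/\mu)^2\lesssim(\lambda/\ell)^2\le m/r$, so $b\asymp r$. Thus (20) is $\Omega(r\Delta\sqrt{\lambda\mu}/\varepsilon^2)$. Otherwise $b\ge r/\vartheta^4$, and (20) is $\Omega(r\Delta\lambda/(\varepsilon^2\vartheta^5))$.

Two endpoint cases remain. If $b<1$, the noiseless bound dominates (20). If $\Delta\mu_0/\varepsilon^2$ is below a small constant, then $\mu_0=\lambda/\vartheta^2$. The interaction term is then $O(r\vartheta^2)$, and the bound $\Omega(r)$ suffices.

Taking the largest of the three bounds proves the lower half of Theorem 1.

## C ALGORITHMS AND MATCHING UPPER BOUNDS

We may enlarge $\sigma$ to $\varepsilon$ if it is smaller. It suffices to reach accuracy $O(\varepsilon)$, since decreasing $\varepsilon$ by a constant factor preserves (3). Put $s=\varepsilon/\mu$, and note that $L/\mu\le Q$.

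### C.1 Curvature along segments

For $u\ne x$, define
$$\kappa(x,u)=\frac{2\big(F(u)-F(x)-\langle\nabla F(x),u-x\rangle\big)}{\|u-x\|^2}.$$
A *jump* from $(x,u)$ selects the base point $x$ with probability $2/3$ and $u$ otherwise. It then moves a distance $s$ along the line through them, with a uniform random sign.

**Lemma 9 (Testing and exploiting curvature).**

*(a) With $h_0=(L/L_p)^{1/(p-1)}$, we have $\|\nabla^dF\|=O(Lh_0^{2-d})$ for $2\le d\le p$. Moreover, $\nabla^2F$ is $O(L/s)$-Lipschitz and $\nabla^3F$ is $O(\mu/s^2)$-Lipschitz.*

*(b) If $0<\|u-x\|\le4s$, three exact gradients determine $\kappa(x,u)$ to within $O(\mu)$. A jump produces a point $y$ with*
$$\mathbb EF(y)\le\max\{F(x),F(u)\}+\tfrac12s^2\big(\kappa(x,u)+O(\mu)\big). \tag{21}$$

*Proof.* For a unit vector $e$, the Taylor polynomial of $t\mapsto\nabla^2F(x+te)$ of degree $p-2$ has norm at most $2L$ on $|t|\le h_0$. Norm equivalence for scalar polynomials of fixed degree bounds its coefficients. Polarization then gives the first claim.

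It follows that $\nabla^3F$ is $O(L/h_0^2)$-Lipschitz; for $p=3$ this is the assumption. Definition (4) gives $Ls^2/h_0^2=\mu$, and hence $s\le h_0$. This proves (a).

Let $k(t)$ be the second derivative of $F$ at $x+t(u-x)$ in the unit direction of the segment. On $[0,1]$, it is within $O(\mu)$ of an affine function. Therefore
$$\kappa(x,u)=2\int_0^1(1-t)k(t)\,dt=\tfrac23k(0)+\tfrac13k(1)+O(\mu).$$
Gradients at the endpoints and midpoint give the averages $k_1,k_2$ of $k$ over the two halves. By the same approximation, $\kappa(x,u)=\frac56k_1+\frac16k_2+O(\mu)$.

Finally, the random sign cancels the odd Taylor terms at the base point. The fourth-order remainder is $O(\mu s^2)$, which proves (21). □

### C.2 A recursive estimator

**Lemma 10 (Tracking).** *There is a constant $C_2$ such that the following holds for $a\ge C_2\lambda$. Consider an adaptively chosen path of at most $T$ steps, each of length at most $v$. One can estimate every difference $\nabla F(x_t)-\nabla F(x_0)$ to within $avT$, using $\widetilde O(1+r\lambda^2/(a^2T))$ evaluations per step. The failure probability can be made any fixed negative power of $Q$.*

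*Proof.* We first estimate $\nabla F(y)-\nabla F(x)$ with $O(1)$ evaluations, bias $O(\lambda\|y-x\|)$, and centered error of norm $O(\sqrt r\lambda\|y-x\|)$. All samples are drawn independently, and uniformly in a finite sum.

If $\lambda=L$, use the estimate zero. If $\lambda=H/\sqrt r$, evaluate one sample at both points.

Otherwise put $h=\sigma/(\sqrt r\lambda)$, so that $L_ph^{p-1}=\lambda$. Write $y=x+\tau he$ with $\|e\|=1$ and $\tau\ge0$. If $\tau\ge1$, subtract sample gradients at the two points.

If $\tau<1$, take sample gradients $\widehat g_j$ at $x+jhe$ for $0\le j<p$. Return $\sum_j(l_j(\tau)-l_j(0))\widehat g_j$, where the $l_j$ are the Lagrange polynomials for the nodes $0,\dots,p-1$. The coefficients are $O(\tau)$, so the centered error is $O(\tau\sigma)$. The formula is exact for polynomials of degree below $p$, so Taylor's theorem bounds the bias by $O(\tau L_ph^p)$. These are the claimed bounds.

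Now average $\beta$ such estimates at each step and sum along the path. The total bias is at most $avT/2$ for large $C_2$. The remaining error is a martingale with at most $T\beta$ increments, each of norm $O(\sqrt r\lambda v/\beta)$.

A Hilbert-space martingale with increment bounds $c_i$ ever reaches norm $w$ with probability at most $2\exp(-w^2/(2\sum_ic_i^2))$ (Pinelis, 1994, Theorem 3.5). Taking $\beta=\lceil Cr\lambda^2\log Q/(a^2T)\rceil$ completes the proof. □

Until Section C.6, we work on the event that all such estimates are accurate.

### C.3 Momentum trials

Let $G$ be $F$ plus a quadratic with Hessian $\alpha I$, where $\alpha>0$. Put $L_\alpha=L+\alpha$. For a radius $\rho$, set
$$T=\big\lceil\sqrt{L_\alpha/\alpha}\,\big\rceil,\qquad V=\rho/T,\qquad\text{so that}\qquad \alpha\rho^2/4\le L_\alpha V^2\le\alpha\rho^2.$$
A *trial* starts from $x_0$ with $v_0=0$. For $t=0,\dots,T-1$, it obtains an estimate $\widetilde g_t$ of $\nabla G(x_t)$ and sets $v_{t+1}=v_t-\widetilde g_t/L_\alpha$. It stops if $\|v_{t+1}\|>V$, and otherwise sets $x_{t+1}=x_t+v_{t+1}$.

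**Lemma 11 (Descent or certificate).** *There is a constant $c>0$ with the following property. Suppose $\rho\le cs$ and all gradient errors are at most $c\alpha\rho$.*

*If the trial stops, it yields a **descent**: a point $y$ with $\|y-x_0\|\le2\rho$ and $G(y)\le G(x_0)-\alpha\rho^2/32$. This point is reached in at most $T$ steps of length at most $2V$.*

*Otherwise it yields a **certificate**: $\|\nabla G(x_0)\|\le2L_\alpha\rho$, every $x_t$ with $t<T$ satisfies $\|x_t-x_0\|\le\rho$ and $|G(x_t)-G(x_0)|\le\alpha\rho^2$, and*
$$\frac1T\sum_{t<T}\langle\nabla G(x_t),x_t-u\rangle\le3\alpha\rho(\rho+\|u-x_0\|)\qquad\text{for all }u. \tag{22}$$

*Proof.* Apply the trapezoid rule on each step and substitute $\widetilde g_j=L_\alpha(v_j-v_{j+1})$. The sum telescopes to
$$G(x_t)-G(x_0)=-\tfrac12L_\alpha\langle v_t,v_{t+1}\rangle+\text{error}. \tag{23}$$
By Lemma 9(a), the error has magnitude at most $c\alpha\rho^2+O(L/s)TV^3=O(c)L_\alpha V^2$.

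Suppose the trial stops at step $t$, and put $w=v_{t+1}-v_t$. If $\|w\|\le2V$, take $y=x_t+w$. Up to $O(c)L_\alpha V^2$, smoothness and (23) bound $G(y)-G(x_0)$ by
$$-\tfrac12L_\alpha\big(\langle v_t,v_{t+1}\rangle+\|w\|^2\big)\le-\tfrac38L_\alpha V^2.$$
If $\|w\|>2V$, take $y=x_t+Vw/\|w\|$. The corresponding bound is
$$\tfrac12L_\alpha V\|w\|-L_\alpha V\|w\|+\tfrac12L_\alpha V^2\le-\tfrac12L_\alpha V^2.$$
For small $c$, both cases give the stated descent.

If the trial does not stop, all velocities have norm at most $V$. This bounds $\widetilde g_0$ and the distances, and (23) bounds the values. Summation by parts gives
$$\sum_{t<T}\langle\widetilde g_t,x_t-u\rangle=L_\alpha\sum_{t=1}^{T-1}\|v_t\|^2-L_\alpha\langle v_T,x_{T-1}-u\rangle.$$
Dividing by $T$ and adding the gradient errors proves (22). □

### C.4 A proximal solver without convexity

Let $\xi=\varepsilon Q^{-C}$ for a large constant $C$.

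**Lemma 12 (Solution or progress).** *There are constants $c_1,C_3>0$ with the following property. Let $C_3\max\{\lambda,\mu\}\le\alpha=O(L)$. Let $G-F$ be a known nonnegative quadratic with Hessian $\alpha I$. From a starting point $x$, one can return one of two outcomes:*

- ***progress**: a random $y$ with $\|y-x\|\le2s$ and $\mathbb EF(y)\le G(x)-c_1\alpha s^2$;*
- *a **solution** $y$ with $\|y-x\|\le s$.*

*The expectation is over a final random move. There are two implementations.*

*(a) For finite $n$, the cost is $\widetilde O(\sqrt{L/\alpha}+n)$. A solution satisfies $\|\nabla G(y)\|\le\xi$ and $G(y)\le G(x)$.*

*(b) Given $\nabla F(x)$ to within $c_1\alpha s$, the cost is $\widetilde O(\sqrt{L/\alpha}+r\lambda^2/\alpha^2)$. A solution satisfies $\|\nabla G(y)\|\le\alpha s$.*

*Proof.* Put $I_0=3200$. Decrease $c$ in Lemma 11 so that $c\le1/(4I_0)$, and put $\rho_0=cs$. Take $c_1$ much smaller than $c^2$, and let $c_2=\min\{c_1,c/I_0\}$.

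*Procedure.* Run a trial at $x$ with radius $\rho_0$. If it gives a descent, return that point as progress. Otherwise repeat the following whenever a certificate of radius $\rho$ is obtained.

1. If $2L_\alpha\rho\le\xi$, return the starting point of that trial as a solution.
2. Otherwise run trials of radius $\rho/2$ from that point, moving after each descent. Continue until there is a new certificate or there have been $I_0$ descents.
3. If there have been $I_0$ descents, let $u$ be the current point. Select a point $x_t$ of the radius-$\rho$ certificate with probability proportional to $\|u-x_t\|^2$. Return a jump from $(x_t,u)$ as progress.

There are $O(\log Q)$ trials, and the descents have total length at most $2I_0\rho_0\le s/2$.

Within a trial of radius $\rho$, use Lemma 10 with $a=c_2\alpha/2$ and $v=2V$. This is allowed for large $C_3$, and it adds an error of at most $c_2\alpha\rho$. In (a), start each trial with a full gradient. In (b), carry over the estimate at the current point. The stated costs follow.

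*Errors.* Let $e$ be the gradient error at the start of a trial. In (a) it is zero. In (b), summing the added errors gives $\|e\|\le2c_1\alpha s$.

Consider a trial that gives a certificate, and the at most $I_0$ trials at the next radius. Since $I_0c_2\le c$, all of them satisfy Lemma 11 for the same function $G_e=G+\langle e,\cdot\rangle$.

A descent for $G_e$ increases $G$ by at most $\|e\|$ times its length. Thus $G\le G(x)+c_1\alpha s^2$ at every current point, and $G\le G(x)+\alpha s^2/16$ at every certificate point. In (a), the current value never increases.

A descent in the first trial lowers $G$ by at least $\alpha\rho_0^2/32-2c_1\alpha s\rho_0\ge c_1\alpha s^2$. Since $F\le G$, this is progress. A solution has $\|\nabla G\|\le\xi+\|e\|$, as required.

*The jump.* In step 3, let $x_0$ be the starting point of the certificate. The $I_0$ descents give $G_e(u)\le G_e(x_0)-25\alpha\rho^2$. Put $w^2=T^{-1}\sum_t\|u-x_t\|^2$, so that $\|u-x_0\|\le w+\rho$. By (22),
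$$\frac1T\sum_t\big[G_e(u)-G_e(x_t)-\langle\nabla G_e(x_t),u-x_t\rangle\big]\le-18\alpha\rho^2+3\alpha\rho w\le-9\alpha\rho^2+\tfrac14\alpha w^2.$$
In particular $w>0$. The quadratic $G_e-F$ contributes exactly $\alpha w^2/2$ to the left side. The selected pair therefore has $\mathbb E\kappa(x_t,u)\le-\alpha/2$. For large $C_3$, (21) gives $\mathbb EF(y)\le G(x)-\alpha s^2/8$. □

### C.5 Epochs

An *epoch* starts at a point $x_0$. It either finds a point with gradient norm $O(\varepsilon)$, or moves at most $3s$ and decreases $F$ by $\Omega(\varepsilon s)$ in expectation.

**Case $\lambda\le\mu$.** Every $\lceil\mu/\lambda\rceil$ epochs, estimate the gradient to within $\varepsilon$. A full pass, or a minibatch and Pinelis's inequality, does this at cost $\widetilde O(r)$.

In between, track the gradient along the starting points of the epochs, using Lemma 10 with $a=C_2\lambda$ and $v=2s$. The total error is at most $(1+4C_2)\varepsilon$.

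In each epoch, apply Lemma 12(b) to $F+\frac\alpha2\|\cdot-x_0\|^2$. Take $\alpha$ to be a constant multiple of $\mu$, large enough that $\alpha\ge C_3\mu$ and $c_1\alpha s\ge(1+4C_2)\varepsilon$. Progress gives the required decrease, and a solution has $\|\nabla F\|\le2\alpha s=O(\varepsilon)$.

Apart from the first gradient estimate, the amortized cost of an epoch is
$$\widetilde O\big(\sqrt{L/\mu}+r\lambda/\mu\big). \tag{24}$$

**Case $\lambda>\mu$.** Since $\mu\ge\ell$, (4) forces $r<m$. Hence $r=n$, and exact gradients cost $r$ evaluations.

If $\|\nabla F(x_0)\|\ge2Ls$, a gradient step of length $s$ completes the epoch. Otherwise take a large constant $C_4\ge C_3$ and put
$$\alpha_0=C_4\mu,\qquad \alpha=C_4\lambda,\qquad \theta=\sqrt{\mu/\lambda},\qquad G_0=F+\alpha_0\|\cdot-x_0\|^2.$$

To *test* a pair $(x,u)$, estimate $\kappa(x,u)$ by Lemma 9(b). The pair fails if the estimate is below $-\alpha_0/2$; coincident points pass. A jump from a failing pair has expected value at most $\max\{F(x),F(u)\}-\alpha_0s^2/16$. A passing pair satisfies
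$$G_0(u)\ge G_0(x)+\langle\nabla G_0(x),u-x\rangle+\tfrac12\alpha_0\|u-x\|^2. \tag{25}$$

Start with $v_0=0$, and let $T=\lceil C\theta^{-1}\log Q\rceil$. For $t=1,\dots,T$, apply Lemma 12(a) from $x_{t-1}$ to
$$G_0(y)+\frac{\alpha(1+2\theta)}2\Big\|y-x_{t-1}-\frac{v_{t-1}}{1+2\theta}\Big\|^2.$$
The quadratic added to $F$ has curvature between $\alpha$ and $5\alpha$. If the solver returns progress, end the epoch.

Otherwise call its solution $x_t$, put $v_t=x_t-x_{t-1}$, and test $(x_t,x_{t-1})$. If the test fails, end with a jump. If it passes and $\|x_t-x_0\|\ge s$, end at $x_t$. After step $T$, test all pairs $(x_t,x_T)$. Jump from a failing pair if there is one, and otherwise output $x_T$.

*Every exit other than the output decreases $F$.* Define $g_t=-\alpha((1+2\theta)v_t-v_{t-1})$. The solver guarantees $\|g_t-\nabla G_0(x_t)\|\le\xi$. Put $\mathcal H_t=G_0(x_t)+\frac\alpha2\|v_t\|^2$. When the test at step $t$ passes, (25) gives
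$$G_0(x_t)-G_0(x_{t-1})\le\langle g_t,v_t\rangle+\xi s, \tag{26}$$
and hence $\mathcal H_t\le\mathcal H_{t-1}+\xi s$.

Subproblem $t$ starts at value at most $\mathcal H_{t-1}\le F(x_0)+T\xi s$. By Lemma 12(a), $G_0(x_t)$ obeys the same bound. Progress in the solver, a jump, and an exit from the ball therefore each lower $F$ by $\Omega(\varepsilon s)$ in expectation.

*The output is stationary.* Suppose all tests pass. Put
$$w_t=v_t+\theta(x_t-x_T),\qquad \Phi_t=G_0(x_t)-G_0(x_T)+\tfrac\alpha2\|w_t\|^2.$$
Then $w_t-w_{t-1}=-g_t/\alpha-\theta v_t$, so
$$\tfrac\alpha2\big(\|w_t\|^2-\|w_{t-1}\|^2+\|w_t-w_{t-1}\|^2\big)=-\langle g_t,v_t\rangle-\theta\langle g_t,x_t-x_T\rangle-\alpha\theta\langle w_t,v_t\rangle.$$
Apply (26) to the first term on the right. Apply (25), with $\alpha_0=\alpha\theta^2$, to the second. For the third, use $2\langle w_t,v_t\rangle\ge\|w_t\|^2-\theta^2\|x_t-x_T\|^2$. The result is
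$$(1+\theta)\Phi_t+\tfrac\alpha2\|w_t-w_{t-1}\|^2\le\Phi_{t-1}+3\xi s.$$
We have $\Phi_0\le F(x_0)-F(x_T)\le3Ls^2$ and $\Phi_T=\frac\alpha2\|v_T\|^2$. For large constants in $T$ and $\xi$, iteration gives
$$\tfrac\alpha2\big(\|v_T\|^2+\|g_T/\alpha+\theta v_T\|^2\big)\le3Ls^2(1+\theta)^{1-T}+3T\xi s\le\varepsilon^2/\alpha.$$
Thus $\|g_T\|=O(\varepsilon)$, and $\|\nabla F(x_T)\|\le\|g_T\|+\xi+2\alpha_0s=O(\varepsilon)$.

The epoch costs
$$\widetilde O\Big(\sqrt{\lambda/\mu}\,\big(\sqrt{L/\lambda}+r\big)\Big)=\widetilde O\big(\sqrt{L/\mu}+r\sqrt{\lambda/\mu}\big). \tag{27}$$

### C.6 The total budget

Run epochs from the origin. Let $\mathcal A_k$ be the event that the first $k$ epochs use accurate estimates and produce no output. Let $Y_k$ be the gap after these epochs, multiplied by the indicator of $\mathcal A_k$. Conditioning just before the final random move of epoch $k$ gives
$$\mathbb EY_k\le\mathbb EY_{k-1}-\Omega(\varepsilon s)\,\mathbb P(\mathcal A_k).$$
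The events $\mathcal A_k$ decrease, $Y_k\ge0$, and $Y_0\le\Delta$. Hence $\mathbb P(\mathcal A_k)\le1/2$ for a fixed $k=O(\Delta\mu/\varepsilon^2)$.

Make $O(\log Q)$ independent runs of this length. Return the first output, or the origin if there is none. The number of estimation calls is polynomial in $Q$. We can therefore make the probability of an inaccurate estimate or a missing output at most $1/Q$.

In every case the returned point is within $3ks$ of the origin. Its gradient norm is thus at most $\sqrt{2L\Delta}+3Lks=O(\varepsilon Q)$. It follows that $\mathbb E\|\nabla F(\widehat x)\|=O(\varepsilon)$.

Multiplying (24) or (27) by $\Delta\mu/\varepsilon^2$, and adding the initial gradient estimates, gives the budget $\widetilde O(\mathcal N)$. This completes the proof of Theorem 1. □
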